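# Fair Representations with Bounded Statistical Parity and Rate: The Optimal Utility up to a Sharp Additive Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A representation $Y$ should be informative about a task $T$ while satisfying $I(Y;S)\le\epsilon$ for a sensitive attribute $S$ and $I(Y;X)\le r$ for the data $X$. The upper and lower bounds of Zamani, Changizi, Thobaben and Skoglund on the best utility $g^r_\epsilon$ can each miss it by a constant fraction of $H(T)$. We introduce a convex relaxation $U^r_\epsilon$ and prove that, in nats,
$$U^r_\epsilon-\ln^+(1/\eta)-24\le g^r_\epsilon\le U^r_\epsilon,\qquad \eta=\max\{r,\epsilon,(1-\rho)^2\},$$
where $\rho$ is the maximal correlation of $S$ and $X$ given their common part. The gap involves no entropy and no alphabet size. For finite alphabets it stays finite at $r=\epsilon=0$, and for memoryless sources it does not grow with the blocklength.

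The term $\ln(1/\eta)$ is optimal up to an additive constant. This holds unconditionally for our relaxation and, under the Unique Games Conjecture, for every pair of bounds computable in polynomial time. We also derive closed-form bounds, and we determine the utility of nonsingular memoryless sources at $r=\epsilon=0$ up to $O(1)$.

## I. Introduction

Suppose that a record $X$ is used for a task $T$, and that both depend on an attribute $S$ that should not influence the outcome. For instance, $X$ may be a loan application, $T$ the repayment outcome, and $S$ the applicant's ethnicity. Instead of the record, one releases a representation $Y$. Following [1], its utility is $I(Y;T)$, its departure from statistical parity is $I(Y;S)$, and its rate is $I(Y;X)$.

The two constraints are imposed separately. A representation can be independent of $S$ and independent of $X$ and still say a great deal about the pair $(S,X)$. Designs that protect the pair give up this information. We determine how much of it can be recovered.

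### A. Prior work on fair representations

Zamani, Rodríguez-Gálvez and Skoglund [2] studied the case $\epsilon=0$. Zamani, Changizi, Thobaben and Skoglund [1] allowed $\epsilon\ge0$. Their main result, [1, Theorem 2], combines functional representation lemmas with randomized erasure and gives lower bounds in four parameter regimes. These constructions were later used in the analysis of adaptive learning [3].

### B. Prior work on privacy and functional representations

A single independence constraint is well understood. The strong functional representation lemma of Li and El Gamal [4] loses a logarithmic term, and Li [5] found its optimal form to third order. Flamich, Hill, Alajaji and Linder [6] and Li [5] determine the optimum within one nat through the functional information. For nonsingular memoryless channels the redundancy is $\frac12\ln n$ to leading order [7], [8]. Positive leakage is treated in [9].

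Less is known about separate constraints. For $T=(S,X)$ and $r=\epsilon=0$, the problem is the symmetric private interaction information of [10], where a lower bound is proved for independent $S$ and $X$. Separate independence from several samples is studied by linear programming in [11]. The privacy funnel is NP-hard, even to inverse-polynomial accuracy [12].

### C. Contributions

- Section II collects the tools, and Section III defines the relaxation.
- Theorem 1 in Section IV determines the optimal utility within $\ln^+(1/\eta)+24$ nats for all $r,\epsilon\ge0$. This is a constant-gap counterpart, for two constraints, of the one-constraint results in [5], [6].
- Theorem 2 shows that the gap is optimal up to an additive constant.
- Corollaries 1–3 give closed forms and asymptotics. Proposition 1 gives a simpler design with small constants for positive budgets.

Our main construction repeatedly halves a weighted bipartite graph while preserving its degrees. This idea comes from dependent rounding [13] and degree-preserving sparsification [14], and routing in expanders is used for such sparsification in [15]. In our setting all edges with the same label share one coin, and the leakage and conditional entropy must be controlled as well.

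## II. Preliminaries and Background

All random variables are discrete, and information is in nats unless stated otherwise. We write $P$ for joint, marginal and conditional probabilities, and discard symbols of probability zero. For a measure $G$, we write $|G|$ for its mass and $G_S,G_X$ for its marginals. Put
$$\phi(z)=z\ln z-z+1,\qquad \psi(z)=\Big(\ln z-1+\frac1z\Big)\mathbf 1\{z\ge1\}.$$
The function $\psi$ is nondecreasing, $z\psi(z)$ is convex, and
$$z\psi(z)\le\phi(z),\qquad \ln(1+z)-1\le\psi(z)\le\ln^+z. \tag{1}$$
We also use the standard bound $H(J)\le\ln(1+\mathbb EJ)+1$ for an integer variable $J\ge0$.

Let $C$ be the connected component containing $(S,X)$ in the bipartite support graph of $P_{S,X}$. This is the common part of $S$ and $X$. Let $\rho$ be the supremum, over components $c$, of the maximal correlation of $S$ and $X$ given $C=c$. The maximal correlation is zero if one variable is constant.

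**Lemma 1** (Witsenhausen [16]). *For finite alphabets, $\rho<1$. The value of $\rho$ for $n$ independent copies of $(S,X)$ equals its value for one copy.*

The next lemma is a form of the easy direction of Cheeger's inequality.

**Lemma 2.** *For bounded $f$ and $h$ there is a bounded function $\mu$ such that*
$$(1-\rho)\big(\mathbb E|f(S)-\mu(C)|+\mathbb E|h(X)-\mu(C)|\big)\le2\,\mathbb E|f(S)-h(X)|.$$

*Proof.* It suffices to treat one component. Suppose first that $f$ and $h$ are indicators with means $p$ and $q$, where $p+q\le1$. Then
$$\mathbb E|f-h|\ge p+q-2pq-2\rho\sqrt{p(1-p)q(1-q)}\ge(1-\rho)(p+q-2pq)\ge\tfrac12(1-\rho)(p+q).$$
In general, let $\mu$ be a median of the equal mixture of the laws of $f(S)$ and $h(X)$. Apply the inequality to $\{f>z\},\{h>z\}$ for $z\ge\mu$, and to their complements for $z<\mu$. Then integrate over $z$. ∎

A *linear game* over $\mathbb Z_q$ is a finite system of equations $z_{u'}=z_u+c$ with $u\ne u'$, together with a probability distribution on the equations. Its *value* is the largest weight that an assignment satisfies.

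**Lemma 3** (Khot, Kindler, Mossel and O'Donnell [17]). *Assume the Unique Games Conjecture. For every $\xi\in(0,\frac12)$ there is a $q$ for which it is NP-hard to distinguish linear games of value at least $1-\xi$ from those of value at most $\xi$.*

Requiring $u\ne u'$ loses nothing. Equations with $u=u'$ hold always or never, so they either decide the instance or have weight at most $2\xi$ and can be deleted. A proof of the conjecture has been announced in [18]. We keep it as an explicit hypothesis and use it only in Theorem 2(b).

## III. Problem Formulation

Let $S,X,T$ have finite or countable alphabets, with $H(T)<\infty$. For $r,\epsilon\ge0$, the problem of [1] is
$$g^r_\epsilon=\sup\{I(Y;T):\ P_{Y|S,X,T},\ I(Y;S)\le\epsilon,\ I(Y;X)\le r\}.$$
The upper bound of [1, Theorem 2] is
$$g^r_\epsilon\le\min\{H(T|S)+\epsilon,\ H(T|X)+r\}. \tag{2}$$
At $r=\epsilon=0$, none of the lower bounds in that theorem exceeds $H(T|X,S)$.

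A *plan* consists of a discrete variable $W$ that is jointly distributed with $(S,X,T)$ and determines $T$, and a function $v$ from its alphabet to $(0,1]$. We call the values of $W$ *labels*. Define
$$a(s,w)=v(w)\frac{P(s|w)}{P(s)},\qquad b(x,w)=v(w)\frac{P(x|w)}{P(x)},$$
and put $V=v(W)$, $A=a(S,W)$, $B=b(X,W)$. The *cost* of the plan is $\mathbb E\ln(1/V)$. The relaxation is
$$U^r_\epsilon=H(T)-\inf\big\{\mathbb E\ln(1/V):\ \mathbb E\psi(A)\le\epsilon,\ \mathbb E\psi(B)\le r\big\}. \tag{3}$$
The plan $W=T$, $v=P_T$ is always feasible, so $0\le U^r_\epsilon\le H(T)$.

**Remark 1.** Think of $v(w)$ as the posterior probability intended for the label $w$. That label alone would then raise the probability of $s$ to $a(s,w)$ times its prior. The relaxation charges only for $a>1$ and $b>1$. It ignores whether the labels can be packed together into posterior distributions.

**Lemma 4.** *Plans admit the following operations.*

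1. *(Mixing.) Time-sharing between two plans mixes the cost, $\mathbb E\psi(A)$ and $\mathbb E\psi(B)$ linearly.*
2. *(Refining.) For any integer variable $J\ge0$ there is a plan with $A'\le e^{-J}A$ and $B'\le e^{-J}B$, whose cost is larger by $\mathbb EJ+H(J|W)$.*
3. *(Truncating.) At arbitrarily small extra cost, and without raising $\mathbb E\psi(A)$ or $\mathbb E\psi(B)$, one can arrange $v(w)=P(w)$ for all but finitely many $w$. If $T$ has a finite alphabet, so does the new $W$.*
4. *(Discretizing.) For finite alphabets, let $p_*$ be the least marginal probability of $S$ or $X$, and let $n_*=\lceil\ln(1/p_*)\rceil$. Restricting (3) to $W=(T,J)$ and $V=e^{-J}$, with $J\in\{0,\dots,n_*\}$, loses at most one nat. The restricted problem is a convex program with at most $|\mathcal S||\mathcal X||\mathcal T|(n_*+1)$ variables.*

*Proof.* 1) Include the independent time-sharing coin in the label.

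2) Take $W'=(W,J)$ and $v'(w,j)=v(w)P(j|w)e^{-j}$.

3) Keep a finite set of labels. Merge all others with task value $t$ into one label $t^*$, and set $v(t^*)=P(t^*)$. On merged labels $a,b\le1$. The extra cost is at most $-\sum_tP(t^*)\ln P(t^*)$. Since $H(T)<\infty$, this tends to zero by dominated convergence as the finite set grows.

4) We have $\mathbb E\psi(A)=\sum_{s,w}P(s)P(w)\,\chi_{v(w)}\big(P(s|w)/P(s)\big)$, where $\chi_v(z)=z\psi(vz)$ is convex in $z$ and nondecreasing in $v$. Take $J=\min\{n_*,\lceil\ln(1/V)\rceil\}$ and merge labels with equal $(T,J)$. For $J<n_*$, Jensen's inequality shows that the sum does not increase. For $J=n_*$, the new $a$ is at most one. The same holds for $B$. In the variables $P(s,x,t,j)$ the cost is linear, and each leakage constraint is a sum of perspectives of convex functions. ∎

## IV. Main Results

**Theorem 1.** *Let $r,\epsilon\ge0$ and $\eta=\max\{r,\epsilon,(1-\rho)^2\}$. Then*
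$$U^r_\epsilon-\ln^+\frac1\eta-24\ \le\ g^r_\epsilon\ \le\ U^r_\epsilon .$$

By Lemma 1, $\eta>0$ for all finite alphabets. If $\eta=0$, the lower bound is void.

*Sketch of proof.* Every representation defines a plan, with $v$ equal to the posterior probability of $T$. This gives the upper bound.

For the lower bound, we build the posterior as a martingale. At each step, a fair coin for each label doubles or removes its mass. This disturbs the marginals of $S$ and $X$. We repair them by freezing a little mass and perturbing a reserve copy of the source, and Lemma 2 bounds the mass that must be frozen. The perturbed reserve is then treated in the same way, using a reserve half as large. The representation is the sequence of coins. Appendix A gives the full proof. ∎

**Theorem 2.** *Fix $0<\eta<e^{-13}$ and $r,\epsilon\in[0,\eta]$. Consider finite sources with $(1-\rho)^2\ge\eta$.*

*(a) Some such source has $U^r_\epsilon-g^r_\epsilon\ge\ln(1/\eta)-13$.*

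*(b) Assume the Unique Games Conjecture. Given such a source as a table of rational probabilities, it is NP-hard to find an interval of length $\ln(1/\eta)-13$ that contains $g^r_\epsilon$.*

*Sketch of proof.* Let $S$ and $X$ be adjacent vertices of a hypercube, and let $T$ describe the step between them. If $Y$ changes neither marginal by much, then upward and downward steps must nearly cancel given $Y$. We pair these steps through the equations of a linear game. A concentrated posterior on $T$ then requires a good assignment. Appendix B gives the full proof. ∎

**Remark 2.** Thus the worst-case gap is $\ln^+(1/\eta)+O(1)$, including the square in $(1-\rho)^2$. The constants 24 and 13 are not optimized. On small alphabets the bounds of [1] can be numerically better, and they are exact in the special cases identified there.

We next give closed forms, which are proved in Appendix C. Define
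$$\alpha=\ln^+\frac{P(T|S)}{P(T)},\qquad \beta=\ln^+\frac{P(T|X)}{P(T)}.$$

**Corollary 1.** *Let $D=\max\{0,\ \mathbb E\alpha-\epsilon,\ \mathbb E\beta-r,\ \mathbb E\max(\alpha,\beta)-r-\epsilon\}$. Then*
$$H(T)-D-\ln(D+2)-\ln^+\frac1\eta-26\ \le\ g^r_\epsilon\ \le\ H(T)-D+3.$$

The last term in $D$ couples the two budgets and has no counterpart in (2).

**Example 1.** Let $T$ be uniform on $N$ symbols, and let a fair coin decide whether $(S,X)=(T,*)$ or $(*,T)$. The right side of (2) is at least $\frac12\ln N$. However, $\max(\alpha,\beta)=\ln N$, so $g^r_\epsilon\le r+\epsilon+3$.

At zero budgets there is a closed form without the loss $\ln(D+2)$.

**Corollary 2.** *Let $J=\lceil\max(\alpha,\beta)\rceil$ and $\Omega=H(T)-\mathbb EJ-H(J|T)$. Then*
$$\Omega-2\ln\frac1{1-\rho}-24\ \le\ g^0_0\ \le\ \Omega+9 .$$

**Corollary 3.** *For $n$ independent copies of a finite source and all $r,\epsilon\ge0$,*
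$$\lim_{n\to\infty}\tfrac1n\,g^{nr}_{n\epsilon}(P^n)=\min\{H(T),\ H(T|S)+\epsilon,\ H(T|X)+r\}.$$
*Suppose also that the source is nonsingular, meaning that neither $P(T|S)$ nor $P(T|X)$ is almost surely a function of $T$. Put $\varsigma^2=\operatorname{Var}\ln\frac{P(T|S)}{P(T|X)}$. Then*
$$g^0_0(P^n)=n\min\{H(T|S),H(T|X)\}-\mathbf 1\{H(T|S)=H(T|X)\}\,\varsigma\sqrt{\frac n{2\pi}}-\frac12\ln n+O(1).$$

**Remark 3.** For positive $r$ and $\epsilon$, the limit also follows from standard random binning. The second formula concerns exact independence from each of $S^n$ and $X^n$. There the lower bounds of [1] are at most $nH(T|X,S)$, as is the utility of any design independent of the pair.

When both budgets are moderately large, a Poisson list in the spirit of [4] gives small constants.

**Proposition 1.** *For every plan with finitely many labels there is a $Y$ with*
$$I(Y;S)\le\mathbb E\ln(1+A),\qquad I(Y;X)\le\mathbb E\ln(1+B),\qquad H(T|Y)\le\mathbb E\ln(1+1/V).$$
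*Hence $g^{r+1}_{\epsilon+1}\ge U^r_\epsilon-\ln2$ when $T$ has a finite alphabet.*

*Proof.* Let the $N_w$ be Poisson with means $P(w)/v(w)$, independent of each other and of $(S,X,W)$. Put $Y_w=N_w+\mathbf 1\{W=w\}$. Relative to the law of $(N_w)$, the density of $Y$ given $W=w$ is $v(w)y_w/P(w)$. Its density given $S=s$ is therefore $\sum_wa(s,w)y_w$. By Jensen's inequality,
$$I(Y;S)\le\mathbb E\ln\Big(A+\sum_wa(S,w)N_w\Big)\le\mathbb E\ln(A+1),$$
and likewise for $X$. The posterior of $w$ is proportional to $v(w)y_w$, so
$$H(W|Y)=\mathbb E\ln\frac{V+\sum_wv(w)N_w}{V}\le\mathbb E\ln\Big(1+\frac1V\Big).$$
The last claim follows from (1) and Lemma 4(3). ∎

**Example 2.** Consider the noisy typewriter of [1, Example 3], in bits. Here $T$ is uniform on 1000 symbols, and $S$ is a function of $T$ with law $(0.8,0.1,0.1)$. With probability $1/3$ we have $X=T$, and otherwise $X$ is uniform on the other symbols. Let $\epsilon=0.1$ and $r=1.31$.

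The plan $W=T$, $V=P(S)/14$ gives $I(Y;S)<0.1$, $I(Y;X)<1.31$ and $I(Y;T)>5.16$ by Proposition 1. The lower bounds of [1, Theorem 2] are below $2.8$. They remain below $3.9$ if their term $\log_2(I+5.51)+1.06$ is replaced by the sharper $\log_2(I+4)+0.24$ from [5].

## V. Conclusion

A convex relaxation determines the optimal utility under separate parity and rate constraints, up to a gap that depends only on $\max\{r,\epsilon,(1-\rho)^2\}$. The gap is bounded as soon as any one of these three quantities is bounded away from zero. Under the Unique Games Conjecture, narrowing it in the worst case by more than an absolute constant is NP-hard. The best value of that constant remains open.

## Appendix A: Proof of Theorem 1

### 1) Upper bound

As in the one-constraint converse of [6], we use the posterior probability of the task. Given a feasible $Y$, take $W=(T,Y)$ and $v(t,y)=P(t|y)$. The cost is $H(T|Y)$, and
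$$A=\frac{P(S,T|Y)}{P(S)}\le\frac{P(S|Y)}{P(S)}.$$
By (1),
$$\mathbb E\psi(A)\le\sum_{s,y}P(s)P(y)\,\phi\Big(\frac{P(s|y)}{P(s)}\Big)=I(Y;S). \tag{4}$$
The same holds for $X$. Hence the plan is feasible and $I(Y;T)\le U^r_\epsilon$.

### 2) Reduction of the lower bound

By symmetry assume $\epsilon\ge r$, and assume $\eta>0$. Put
$$\delta=\sqrt{\min\{1,\epsilon\}},\qquad \kappa=\max\{\delta,1-\rho\},$$
so that $\kappa^2=\min\{1,\eta\}$. We shall show that every plan of finite cost yields a $Y$ with
$$I(Y;S)\le\mathbb E\psi(A)+\frac{\delta^2}4,\qquad I(Y;X)\le\mathbb E\psi(B), \tag{5}$$
$$H(T|Y)\le\mathbb E\ln\frac1V+\ln\frac1{\kappa^2}+22.2. \tag{6}$$

To see that this suffices, take a feasible plan and refine it with $J=\lceil\ln^+A\rceil$. Then $A'\le1$ and $B'\le B$, and $\mathbb EJ\le\epsilon+2$ by (1). The cost rises by at most $\epsilon+3+\ln(\epsilon+3)\le5.4\max\{1,\epsilon\}$.

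Use the refined plan with probability $1/(4\max\{1,\epsilon\})$ and the original plan otherwise. The mixture has $\mathbb E\psi(A)\le\epsilon-\delta^2/4$ and $\mathbb E\psi(B)\le r$, at an extra cost of at most $1.35$. Applying (5) and (6) to it proves the theorem, since $22.2+1.35<24$.

Now fix a plan and write $P=P_{S,X,W}$. By Lemma 4(3), assume $v(w)=P(w)$ for all but finitely many $w$. The constant $22.2$ leaves room for the cost of this truncation.

### 3) A balancing lemma

**Lemma 5.** *Let $G$ be a nonnegative measure on the support of $P$ with $G_S\le3P_S$ and $G_X\le3P_X$. Let $\sigma(w)\in\{-1,0,1\}$, let $p>0$, and put*
$$d^2=\sum_s\frac{(\sigma G)_S(s)^2}{P(s)}+\sum_x\frac{(\sigma G)_X(x)^2}{P(x)}.$$
*There are functions $\theta(s,x,w)\in[0,1]$, $c(s,x)\in[-p,p]$ and $u(s)\in[-p\delta,p\delta]$ such that $\Delta=(1-\theta)\sigma G+cP$ satisfies*
$$\Delta_S=uP_S,\qquad\Delta_X=0,\qquad\text{and}\qquad|\theta G|\le\frac{12d^2}{(p\kappa)^2}.$$

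*Proof.* We minimize $|\theta G|$ subject to the marginal equations. For finitely supported multipliers $f,h$, the Lagrangian is
$$|\theta G|+\sum_sf(s)(\Delta_S-uP_S)(s)-\sum_xh(x)\Delta_X(x).$$
The triples $(\theta,c,u)$ form a compact convex set in the product topology, and the Lagrangian is affine and continuous on it. By the minimax theorem, the constrained minimum is the supremum over $f,h$ of
$$\sum G\min\{1,\sigma(f-h)\}-p\big(\mathbb E|f-h|+\delta\,\mathbb E|f|\big). \tag{7}$$

There is a function $\mu(C)$ such that $f'=f-\mu$ and $h'=h-\mu$ satisfy
$$\nu:=\mathbb E|f'|+\mathbb E|h'|\le\frac2\kappa\big(\mathbb E|f-h|+\delta\,\mathbb E|f|\big).$$
If $\kappa=1-\rho$, this is Lemma 2. If $\kappa=\delta$, take $\mu=0$ and use the triangle inequality. In both cases $f'-h'=f-h$ on the support of $P$.

Let $\bar f,\bar h$ be $f',h'$ clipped to $[-\tau,\tau]$, where $\tau=12/(p\kappa)$. Then
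$$\min\{1,\sigma(f'-h')\}\le\sigma(\bar f-\bar h)+\mathbf 1\{|f'|>\tau\}+\mathbf 1\{|h'|>\tau\}.$$
This is clear if nothing is clipped. If $\sigma(f'-h')<0$, it holds because clipping is 1-Lipschitz. In the remaining case the right side is at least one, because clipping is monotone.

Sum this inequality against $G$. By Cauchy–Schwarz, the first term gives at most $d(\mathbb E\bar f^2+\mathbb E\bar h^2)^{1/2}\le d\sqrt{\tau\nu}$. By Markov's inequality, the indicators give at most $3\nu/\tau=p\kappa\nu/4$. Hence (7) is at most
$$d\sqrt{\tau\nu}-\frac{p\kappa\nu}4\le\frac{d^2\tau}{p\kappa}=\frac{12d^2}{(p\kappa)^2}.\qquad∎$$

### 4) One round

Set
$$M=2^{10},\qquad m=\frac{2^{26}}{\kappa^2},\qquad p_k=\frac18\Big(\frac45\Big)^k,\qquad n_w=\max\Big\{0,\Big\lfloor\log_2\frac{v(w)}{mP(w)}\Big\rfloor\Big\}.$$
Then $\sum_{k\ge1}p_k=\frac12$. Only finitely many $n_w$ are positive; let $n$ be the largest $n_w$. Split the triples $(s,x,w)$ into four classes:

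| Class | Condition |
|---|---|
| 1 | $a\le M,\ b\le M$ |
| 2 | $a\le M,\ b>M$ |
| 3 | $a>M,\ b\le M$ |
| 4 | $a>M,\ b>M$ |

A round starts from a random measure $R$ with $0\le R\le2P$ and $\mathbb ER=P$. Put $G_n=R$ and $\lambda_n\equiv1$. For $k=n,\dots,1$, draw fresh independent fair signs $\sigma(w)$ for the labels with $n_w\ge k$, and set $\sigma(w)=0$ for the others. With $\theta\in[0,1]$ chosen below, define
$$F_k=\theta G_k,\qquad G_{k-1}=(1+\sigma)(1-\theta)G_k,\qquad \lambda_{k-1}=(1+\sigma)\lambda_k .$$
Here $F_k$ is the mass frozen at step $k$. The total of frozen and unfrozen mass changes by $\Delta_k=(1-\theta)\sigma G_k$. At the end, put $F_0=G_0$ and
$$Q=\sum_{k=0}^nF_k=R+\sum_{k=1}^n\Delta_k.$$

The function $\theta$ is chosen class by class.

- On class 1, apply Lemma 5 with $p=p_k$ to the restriction of $G_k$. This gives $\theta$, $c_k$ and $u_k$.
- On class 2, for each $s$, freeze a uniform fraction of the mass with the heavier sign, just enough to make the two signs equal in mass. The class-2 part of $\Delta_k$ then has zero $S$-marginal.
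- On class 3, do the same for each $x$.
- On class 4, do the same once for the whole class.

Lemma 5 applies at each step. Indeed, the class-1 part of $G_k$ is at most that of $R+\sum_{i>k}\Delta_i$. The $S$-marginal of the latter is at most $\big(2+(1+\delta)\sum_ip_i\big)P_S\le3P_S$, and similarly for $X$.

If $(\theta,c_k,u_k)$ is used for $\sigma$, we use $(\theta,-c_k,-u_k)$ for $-\sigma$. Then $\Delta_k$ and $c_k$ are symmetric about zero given the past. Define the perturbed reserve $R'=(1+2\sum_kc_k)P$. We obtain
$$\mathbb EQ=\mathbb ER'=P,\qquad 0\le R'\le2P.$$

Call $w$ *heavy at $s$* if $a(s,w)>M$. Let $Z(s)=\sum_{w\text{ heavy at }s}Q(s,w)/P(s)$, and let $Z^0(s)$ be the same sum for $R$. By the four rules,
$$\big[(Q-R)+\tfrac12(R'-P)\big]_S=(u+Z-Z^0)P_S,\qquad u=\sum_ku_k,\quad|u|\le\frac\delta2. \tag{8}$$
The analogous identity holds for $X$ with $u=0$. The signed measure in brackets has total mass zero, because each rule makes a marginal, or the total, of its contribution vanish.

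*The frozen mass.* We have $G_k\le\lambda_kR$, where $\lambda_k(w)\in\{0,2^{(n_w-k)^+}\}$ has mean one and is independent of $R$. Thus $\mathbb EG_k\le P$. For $n_w\ge k\ge1$,
$$\frac{G_k(s,w)}{P(s)}\le\frac{2^{1-k}a(s,w)}m,\qquad\frac{G_k(x,w)}{P(x)}\le\frac{2^{1-k}b(x,w)}m,\qquad G_k(w)\le\frac{2^{1-k}}m. \tag{9}$$

Let $\gamma_k=2^{1-k}M/m=2^{-15-k}\kappa^2$. In class 1, independence of the signs and (9) give $\mathbb Ed^2\le2\gamma_k\,\mathbb E|G_k|\le2\gamma_k$.

If $G'$ is the class-2 part of $G_k$, the mass frozen there is $\sum_s|\sum_w\sigma(w)G'(s,w)|$. Its mean is at most $\mathbb E\sum_s\sqrt{\gamma_kP(s)G'_S(s)}\le\sqrt{\gamma_k}$. Classes 3 and 4 satisfy the same bound. Therefore
$$\sum_{k\ge1}k\,\mathbb E|F_k|\le\sum_{k\ge1}k\Big[\frac3{64}\Big(\frac{25}{32}\Big)^k+3\cdot2^{-(15+k)/2}\Big]<0.77+0.14<1. \tag{10}$$

*The heavy mass.* Fix $s$. Let $\pi=P(A>M\mid S=s)$ and $\Phi(z)=\phi(1+z)$. We claim that
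$$\mathbb E\Phi(Z(s))\le(1+4\ln2)\pi+\sum_{w\text{ heavy at }s}P(w|s)\ln\frac{a(s,w)}M. \tag{11}$$

Let $z_k$ be the heavy mass at $s$ of $G_k+\sum_{i>k}F_i$, divided by $P(s)$. Then $z_0=Z(s)$ and $z_n=Z^0(s)\le2$. Since $\Phi(z)\le z^2/2$, we have $\mathbb E\Phi(z_n)\le\mathbb Ez_n=\pi$.

Put $y_w=G_k(s,w)/P(s)$, and split the increment as $z_{k-1}-z_k=\zeta_1+\zeta_2$, where
$$\zeta_2=\sum_{w:\,M<a(s,w)\le2^{k-1}m}\sigma(w)y_w .$$
The remainder satisfies
$$|\zeta_1|\le\sum_{w:\,a(s,w)>2^{k-1}m}y_w+\sum_{w:\,M<a(s,w)\le2^{k-1}m}\frac{F_k(s,w)}{P(s)}\le z_k.$$
For $|y|\le1$,
$$\tfrac12\big[(1+y)\ln(1+y)+(1-y)\ln(1-y)\big]=\sum_{i\ge1}\frac{y^{2i}}{2i(2i-1)}\le y^2\ln2.$$
The increment is conditionally symmetric and at most $z_k$ in absolute value. Hence
$$\mathbb E[\Phi(z_{k-1})-\Phi(z_k)]\le\ln2\cdot\mathbb E\frac{(\zeta_1+\zeta_2)^2}{1+z_k}\le\ln2\cdot\mathbb E\big[|\zeta_1|+\zeta_2^2\big].$$
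The last step uses $(\zeta_1+\zeta_2)^2\le(|\zeta_1|+1)(|\zeta_1|+\zeta_2^2)$, which is Cauchy–Schwarz. By (9) and $\mathbb Ey_w\le P(w|s)$,
$$\mathbb E\big[|\zeta_1|+\zeta_2^2\big]\le\sum_{w\text{ heavy at }s}\Big[P(w|s)\min\Big\{1,\frac{2^{1-k}a(s,w)}m\Big\}+\frac{\mathbb EF_k(s,w)}{P(s)}\Big].$$
Now sum over $k\ge1$. The frozen terms add up to at most $\pi$, since $\mathbb EQ=P$. The minima add up to at most $\log_2^+(a/m)+3\le\log_2(a/M)+3$. This proves (11).

### 5) The representation

Run $N$ rounds. The first has input $R_1=P$. Round $j$ turns $R_j$ into $Q_j$ and $R_{j+1}=R_j'$. Define
$$\bar Q=\sum_{j=1}^N2^{-j}Q_j+2^{-N-1}(R_{N+1}+P).$$
Telescoping gives
$$\bar Q-P=\sum_{j=1}^N2^{-j}\big[(Q_j-R_j)+\tfrac12(R_{j+1}-P)\big]. \tag{12}$$
Thus $\bar Q$ is a probability distribution with mean $P$. It is a function of finitely many fair signs. Let $Y$ be this sign vector and set $P_{S,X,W|Y}=\bar Q$. Since $\mathbb E\bar Q=P$, this defines a channel $P_{Y|S,X,T}$ for the given source.

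*Proof of (5).* Fix $s$ and let $h=\delta/2\le\frac12$. By (8) and (12),
$$\ell:=\frac{P(s|Y)}{P(s)}=1+\bar u+\bar Z-\bar Z^0,$$
where a bar denotes the sum over rounds with weights $2^{-j}$. Here $|\bar u|\le h$, and $\bar Z,\bar Z^0$ are nonnegative with means at most $\pi$.

If $\ell\le1$, then $1-\ell\le\min\{1,h+\bar Z^0\}$, so $\phi(\ell)\le(1-\ell)^2\le h^2+\frac32\bar Z^0$. If $\ell>1$, then
$$\phi(\ell)\le\phi(1+h+\bar Z)\le h^2+\Phi(\bar Z)+h\bar Z,$$
which follows by integrating $\ln(1+h+z)\le\ln(1+z)+h$. Together these give $\mathbb E\phi(\ell)\le h^2+2\pi+\mathbb E\Phi(\bar Z)$.

The function $\Phi$ is convex with $\Phi(0)=0$, so (11) also bounds $\mathbb E\Phi(\bar Z)$. Since $3+4\ln2-\ln M<-1$,
$$\mathbb E\phi(\ell)\le h^2+\sum_{w\text{ heavy at }s}P(w|s)\big(\ln a(s,w)-1\big)\le\frac{\delta^2}4+\mathbb E[\psi(A)\mid S=s].$$
Average over $s$ and use the identity in (4) to get the bound on $I(Y;S)$. The same argument with $h=0$ bounds $I(Y;X)$.

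*Proof of (6).* Let $\lambda_{j,k}$ and $F_{j,k}$ denote the objects of round $j$, and let $t(w)$ be the task value of $w$. Put
$$q_Y(t)=2^{-N}P(t)+\sum_{w:\,t(w)=t}\ \sum_{j=1}^N\sum_{k=0}^n2^{-j-k-1}\lambda_{j,k}(w)P(w).$$
Its expected total mass is at most one. Gibbs' and Jensen's inequalities therefore give $H(T|Y)\le\mathbb E\ln(1/q_Y(T))$.

On the support of $F_{j,k}$ we have $\lambda_{j,k}(w)>0$, so $\lambda_{j,k}(w)P(w)\ge2^{-k-1}v(w)/m$. There $q_Y(t(w))\ge2^{-j-2k-2}v(w)/m$. On the last term of $\bar Q$ we use $q_Y\ge2^{-N}P_T$. With (10) and $\mathbb EQ_j=P$, we obtain
$$H(T|Y)\le\sum_{j=1}^N2^{-j}\Big[\mathbb E\ln\frac1V+\ln m+(j+4)\ln2\Big]+2^{-N}\big(H(T)+N\ln2\big).$$
As $N\to\infty$, the right side tends to $\mathbb E\ln(1/V)+\ln(1/\kappa^2)+32\ln2$. Since $32\ln2<22.19$, a large enough $N$ gives (6). ∎

## Appendix B: Proof of Theorem 2

Let $k=\lfloor\eta^{-1/2}\rfloor\ge665$, $K=k^2$ and $\xi=K^{-5}$. Then $r,\epsilon\le1/K$ and $\ln K\ge\ln(1/\eta)-0.01$.

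### 1) The source

Given a linear game over $\mathbb Z_q$, draw independently an equation $\mathsf e=(u,u',c)$, a uniform $J\in\mathbb Z_q$, and a uniform $S^\circ\in\{0,1\}^{\mathbb Z_q}$. Let $X^\circ$ be $S^\circ$ with coordinate $J$ flipped. Set
$$T=\begin{cases}(u,J)&\text{if }S^\circ_J=0,\\(u',J+c)&\text{if }S^\circ_J=1,\end{cases}$$
and let $T'$ be the other of these two pairs. Put $S=(\mathsf e,S^\circ)$. Put $X=(\mathsf e,X^\circ)$, except that $X^\circ$ is erased independently with probability $2/k$.

The common part is $\mathsf e$, and the erasure gives $\rho\le\sqrt{1-2/k}\le1-1/k$. Thus $(1-\rho)^2\ge1/K\ge\eta$.

Write $T=(N,\Lambda)$. Then $\Lambda$ is uniform and independent of $N$. The variable $J$ is independent of each of $S$ and $X$, and is determined by $(\mathsf e,T)$. Hence $P(T|S)$ and $P(T|X)$ are at most $1/q$. The plan $W=T$, $V=P(N)$ therefore has $A,B\le1$, so
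$$U^r_\epsilon\ge U^0_0\ge\ln q. \tag{13}$$

### 2) Games of value at most $\xi$

Let $Y$ be feasible. By Pinsker's inequality, the laws of $(S,Y)$ and $(X,Y)$ are within total variation $1/k$ of the corresponding product laws.

For each $y$ and each variable $u$, rank the pairs $(u,i)$, $i\in\mathbb Z_q$, by decreasing $P(T=(u,i)\mid y)$. Denote the rank by $\mathrm{rk}_y(u,i)$. Put $\mathsf R=\mathrm{rk}_Y(T)$ and $\mathsf R'=\mathrm{rk}_Y(T')$.

Fix $y$ and assign to each variable, independently, a uniform value among those of rank at most $K^2$. An equation that has a solution within these lists is satisfied with probability at least $K^{-4}$. Such equations therefore have weight at most $K^4\xi$. Since $\mathsf e$ is a function of $S$,
$$P(\mathsf R\le K^2,\ \mathsf R'\le K^2)\le K^4\xi+1/k\le2/k. \tag{14}$$

For real $L\in[1,K]$ and $z\in\{0,1\}^{\mathbb Z_q}$, define
$$\omega_i=\mathbf 1\{\mathrm{rk}_Y(u,i)\le L\}-\mathbf 1\{\mathrm{rk}_Y(u',i+c)\le L\},\qquad\Sigma(z)=\sum_i\omega_i\big(z_i-\tfrac12\big).$$
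Checking the two values of $S^\circ_J$ shows that
$$\Sigma(X^\circ)-\Sigma(S^\circ)=\mathbf 1\{\mathsf R\le L\}-\mathbf 1\{\mathsf R'\le L\}.$$

Let $F$ be $\Sigma$ clipped to $[-\tau,\tau]$, where $\tau=2\sqrt L\,(K/L)^{1/6}\ge2$. For fixed $(\mathsf e,Y)$ and a uniform argument, $F$ has mean zero, and $\Sigma$ has mean zero and variance at most $L/2$. Comparing with the product laws, and allowing for the erasure, gives
$$|\mathbb EF(S^\circ)|\le\frac{2\tau}k,\qquad|\mathbb EF(X^\circ)|\le\frac{4\tau}k,\qquad P\Big(|\Sigma(S^\circ)|>\frac\tau2\Big)\le\frac{2L}{\tau^2}+\frac1k.$$
The increments of $F$ and $\Sigma$ from $S^\circ$ to $X^\circ$ differ by at most one, and they agree when $|\Sigma(S^\circ)|\le\tau/2$. Hence
$$P(\mathsf R\le L)-P(\mathsf R'\le L)\le\frac{6\tau}k+\frac{2L}{\tau^2}+\frac1k\le14\Big(\frac LK\Big)^{1/3}.$$

Let $\pi=P(\mathsf R>K^2)$. By (14), $P(\mathsf R'\le L)\le\pi+2/k$, so $P(\mathsf R\le L)\le\pi+16(L/K)^{1/3}$. It follows that
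$$\mathbb E\ln\frac K{\mathsf R}\le\int_0^{\ln K}P(\mathsf R\le Ke^{-z})\,dz-\pi\ln K\le\int_0^\infty\min\{1,16e^{-z/3}\}\,dz<11.32.$$
The $i$-th largest probability in a distribution is at most $1/i$, so $H(\Lambda|N,Y)\ge\mathbb E\ln\mathsf R$. Also $I(Y;N)\le I(Y;\mathsf e)+H(N|\mathsf e)\le\epsilon+\ln2$. Since $I(Y;T)=I(Y;N)+\ln q-H(\Lambda|N,Y)$,
$$g^r_\epsilon\le\ln q-\ln(1/\eta)+12.1. \tag{15}$$

For part (a), take two variables joined by all $q$ equations with equal weights, where $q\ge1/\xi$. This game has value $1/q$, so (13) and (15) prove the claim.

### 3) Games of value at least $1-\xi$

Fix an assignment $(z_u)$ satisfying weight at least $1-\xi$. Let $\Xi$ be the indicator that it satisfies $\mathsf e$.

Given $\Xi=1$, put $Y_1=J-z_u$. This variable is independent of each of $S$ and $X$, and $\Lambda=z_N+Y_1$.

Given $\Xi=0$, the source is again of the form constructed above. By (13) and Theorem 1 at zero budgets, this conditional source has a representation $Y_0$, independent of each of $S$ and $X$, with
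$$H(T|Y_0,\Xi=0)\le H(N|\Xi=0)+\ln K+25.$$

Release $Y=(Y_0,Y_1)$, drawing the unused coordinate independently from its own law. Since $\Xi$ is a function of $S$ and also of $X$, the pair $Y$ is independent of each. Moreover,
$$H(T|Y)\le\ln2+H(N)+\xi(\ln K+25)\le H(N)+0.7.$$
Thus $g^r_\epsilon\ge\ln q-0.7$, which exceeds the bound (15) by more than $\ln(1/\eta)-13$.

For fixed $q$, the table of the source is computable from the game in polynomial time. An interval as in part (b) would therefore distinguish the two cases of Lemma 3. ∎

## Appendix C: Proofs of the Corollaries

*Proof of Corollary 1.* Take a feasible plan and let $L=\ln(1/V)\ge0$. Then
$$(\alpha-L)^+\le\ln^+A+\ln^+\frac{P(S|T)}{P(S|W)}.$$
The last ratio has mean at most one, and $\ln^+z\le z/e$. With (1), this gives $\mathbb E(\alpha-L)^+\le\epsilon+1+1/e$. The analogous bound holds for $\beta$. Since $\max(\alpha,\beta)\le L+(\alpha-L)^++(\beta-L)^+$, we get $\mathbb EL\ge D-3$. This proves the upper bound.

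For the lower bound, let $m_0,m_1,m_2$ be the means of $\min(\alpha,\beta)$, $(\alpha-\beta)^+$ and $(\beta-\alpha)^+$. Put
$$u_1=\min\{m_1,\epsilon\},\qquad u_2=\min\{m_2,r\},\qquad u_0=\min\{m_0,\epsilon-u_1,r-u_2\}.$$
Scale the three variables so that their means are $m_i-u_i$, and let $L$ be their sum. Then $\mathbb E(\alpha-L)^+\le u_0+u_1\le\epsilon$ and $\mathbb E(\beta-L)^+\le u_0+u_2\le r$. Also
$$u_0+u_1+u_2=\min\{m_0+m_1+m_2,\ \epsilon+m_2,\ r+m_1,\ r+\epsilon\},$$
so $\mathbb EL=D$.

Refine the plan $W=T$, $v\equiv1$ with $J=\lceil L\rceil$. The result is feasible by (1), and its cost is at most $D+2+\ln(D+2)$. Now apply Theorem 1. ∎

*Proof of Corollary 2.* Refining $W=T$, $v\equiv1$ with the stated $J$ gives $U^0_0\ge\Omega$. By Theorem 1, it remains to show that $U^0_0\le\Omega+9$.

Take a plan of finite cost with $A,B\le1$. Put
$$\Lambda=\lceil\ln(1/V)\rceil,\qquad G(t,l)=\sum_{i=0}^le^iP(\Lambda=i|t),\qquad\Gamma=\ln G(T,\Lambda).$$
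The condition $A\le1$ gives $P(\Lambda\le l\mid s,t)\le G(t,l)P(t)/P(t|s)$. Since $G$ is nondecreasing in $l$,
$$P\Big(\ln\frac{P(T|S)}{P(T)}-\Gamma\ge z\Big)\le e^{-z}.$$
The same holds with $X$, or a constant, in place of $S$. A union bound and integration give $\mathbb E(J-\Gamma)^+\le2+\ln3$.

The function $l\mapsto(1-1/e)e^{-l}G(t,l)$ is a probability distribution, and $\sum_je^{-|j-\Gamma|}\le\frac{e+1}{e-1}$. Gibbs' inequality therefore yields
$$H(\Lambda|T)\le\mathbb E[\Lambda-\Gamma]+0.46,\qquad H(J|T,\Lambda)\le\mathbb E|J-\Gamma|+0.78.$$
Add these and use $|J-\Gamma|=\Gamma-J+2(J-\Gamma)^+$. We obtain
$$\mathbb EJ+H(J|T)\le\mathbb E\Lambda+7.5\le\mathbb E\ln(1/V)+9.\qquad∎$$

*Proof of Corollary 3.* By Lemma 1, the terms involving $\rho$ and $\eta$ are bounded in $n$. Let $\imath_S=\sum_{i=1}^n\ln\frac{P(T_i|S_i)}{P(T_i)}$, and define $\imath_X$ similarly. The limit follows from Corollary 1 and the law of large numbers.

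For the expansion, apply Corollary 2 with $J=\lceil\max\{0,\imath_S,\imath_X\}\rceil$. Nonsingularity implies $I(T;S)>0$ and $I(T;X)>0$. Hence $P(J=0)$ is exponentially small, and
$$\mathbb EJ=nI(T;X)+\mathbb E(\imath_S-\imath_X)^++O(1).$$
If the two mutual informations differ, Hoeffding's inequality shows that this is $n\max\{I(T;S),I(T;X)\}+O(1)$. If they agree, then $\mathbb E(\imath_S-\imath_X)^+=\varsigma\sqrt{n/2\pi}+O(1)$. Here we use that a sum of bounded centered i.i.d. variables is within Wasserstein distance $O(1)$ of the normal law with the same variance [19].

It remains to show that $H(J|T^n)=\frac12\ln n+O(1)$. The upper bound follows from $\operatorname{Var}J=O(n)$.

For the lower bound, discard a set of sequences $t^n$ of exponentially small probability. For the remaining sequences, $P(J=0|t^n)$ is exponentially small, and both $\imath_S$ and $\imath_X$ have conditional variance at least a constant times $n$. For $j\ge1$, the event $J=j$ requires one of these sums to lie in $(j-1,j]$. The Berry–Esseen theorem then gives $\max_jP(J=j|t^n)=O(n^{-1/2})$, which proves the lower bound. ∎

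## References

[1] A. Zamani, A. Changizi, R. Thobaben, and M. Skoglund, "Information-theoretic fairness with a bounded statistical parity constraint," arXiv:2508.12847, 2025.

[2] A. Zamani, B. Rodríguez-Gálvez, and M. Skoglund, "On information theoretic fairness: Compressed representations with perfect demographic parity," in *Proc. IEEE ITW*, 2024.

[3] A. Zamani, P. Sadeghi, and M. Skoglund, "Information-theoretic generalization for adaptive learning under privacy and fairness constraints," arXiv:2611.30867, 2026.

[4] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, 2018.

[5] C. T. Li, "The optimal constant for one-shot channel simulation and strong functional representation lemma," arXiv:2611.13397, 2026.

[6] G. Flamich, S. Hill, F. Alajaji, and T. Linder, "Functional information, optimal channel simulation and lossy source coding," arXiv:2611.20279, 2026.

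[7] S. M. Sriramu and A. B. Wagner, "Optimal redundancy in exact channel synthesis," in *Proc. IEEE ISIT*, 2024.

[8] G. Flamich, S. M. Sriramu, and A. B. Wagner, "The redundancy of non-singular channel simulation," in *Proc. IEEE ISIT*, 2025.

[9] A. Zamani, T. J. Oechtering, and M. Skoglund, "On the privacy-utility trade-off with and without direct access to the private data," *IEEE Trans. Inf. Theory*, vol. 70, no. 3, 2024.

[10] C. T. Li and A. El Gamal, "Extended Gray–Wyner system with complementary causal side information," arXiv:1701.03207, 2017.

[11] B. Rassouli, F. E. Rosas, and D. Gündüz, "Data disclosure under perfect sample privacy," arXiv:1904.01711, 2019.

[12] R. Bruno and U. Vaccaro, "The information bottleneck and the privacy funnel are NP-hard," arXiv:2610.22272, 2026.

[13] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan, "Dependent rounding and its applications to approximation algorithms," *J. ACM*, vol. 53, no. 3, 2006.

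[14] T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani, and J. Wang, "Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions," in *Proc. IEEE FOCS*, 2018.

[15] A. Jambulapati, V. Reis, and K. Tian, "Linear-sized sparsifiers via near-linear time discrepancy theory," arXiv:2305.08434, 2023.

[16] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, no. 1, 1975.

[17] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell, "Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?" *SIAM J. Comput.*, vol. 37, no. 1, 2007.

[18] OpenAI, "The Unique Games Theorem," preprint, github.com/openai/math, 2026.

[19] C.-G. Esseen, "On mean central limit theorems," *Kungl. Tekniska Högskolans Handlingar*, no. 121, 1958.
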